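# Bounding Goal-Behavior Information by Counting Likely Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Modirshanechi, Eysenbach, Dayan, and Schulz connect goal-conditioned reinforcement learning to unsupervised skill learning through a theorem that bounds goal-behavior mutual information in terms of goal sensitivity. Their proof imports the Fano, reverse Fano, and Pinsker inequalities. We give a short proof of the whole theorem, with the same constants, that imports none of them. The main simplification concerns the upper bound. Existing proofs solve an entropy-minimization problem or decompose each posterior into uniform layers. We replace that step with a count: at most $m$ goals can have probability above $1/(m+1)$. The three lower bounds are instances of one known inequality, which we prove in a few lines. Jensen's inequality and elementary calculus are the only tools. We also construct policies that attain the bounds.

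## 1 Introduction

In *goal-conditioned reinforcement learning* (GCRL), an agent learns to reach whichever state it is asked to reach. In *mutual information skill learning* (MISL), it learns skills that can be told apart by their outcomes. Modirshanechi et al. [1] relate the two through *goal sensitivity*, the average reward gained by pursuing the commanded goal instead of a random one. Their main theorem [1, Theorem 6.1] treats three GCRL formulations. For each, it uses goal sensitivity to bound the mutual information (MI) between the goal and a matching behavioral variable.

Much of the work behind this theorem is done by the results it cites. One part uses Fano's inequality. Another passes through total variation and Pinsker's inequality. The upper bound uses a lemma on Bayes-optimal decoding and then the reverse Fano inequality, taken from a treatment based on majorization [2]. *How much of this machinery does the theorem need?*

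We show that a count and the convexity of $t\log t$ suffice. The complete proof of the bounds is in Appendices A.1–A.3.

**Contribution 1. The upper bounds follow from counting likely goals** (Lemma 4.1). The argument is one termwise estimate followed by a comparison with a chord.

**Contribution 2. The three lower bounds share one proof** (Lemma 4.2). Goal sensitivity and MI compare the same pair of distributions, so one known inequality covers every formulation.

**Contribution 3. Attainability is made explicit** (Appendix A.4). We give an environment and policies that achieve equality.

## 2 Related work

The information-theoretic inequalities behind the theorem are classical. We review their proofs to identify which step is ours.

**Upper bounds through extremal distributions.** The reverse Fano inequality is due to Kovalevsky [3], Tebbe and Dwyer [4], and Feder and Merhav [5]. The standard proof first shows that $(y,\dots,y,1-\lfloor 1/y\rfloor y,0,\dots,0)$ minimizes entropy among distributions with largest mass $y$. It then finds the convex envelope of the minimum and averages over posteriors. Rioul [2] develops this approach through majorization and Schur concavity. We keep the final averaging, but never solve the minimization problem.

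**Upper bounds through uniform layers.** A second route sorts the posterior, writes it as a mixture of uniform distributions on nested sets, and applies concavity of entropy. It then optimizes over the sizes of the layers. Hledík et al. [6] give a self-contained proof of this kind. The underlying entropy bound goes back to Shannon [7] and is studied by Li [8]. Our argument needs no sorting, no mixture, and no property of entropy beyond its definition. The inequality in Lemma 4.1 is known, but we are not aware of an earlier appearance of this proof.

**Lower bounds through binary divergence.** Deriving Fano's inequality by comparing a joint law with a product law is standard [9]. Gerchinovitz et al. [10] extend the method to $[0,1]$-valued variables. Lemma 4.2 is their inequality together with the usual calculus proof of the binary Pinsker inequality, and we claim no novelty for it. Ruiz-Serra et al. [11, Theorem 6.1] give the corresponding bound for goals that are either satisfied or not.

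## 3 Notation and preliminaries

We use the setting of [1]: a finite Markov decision process with state space $\mathcal S$, where $N:=|\mathcal S|>1$. A goal $G$ is drawn uniformly from $\mathcal S$, and the agent follows a possibly non-stationary policy $\pi_G$. We fix the initial state and the policy and omit them from the notation. Logarithms are natural and $0\log0=0$. We write $H$ for entropy, $h$ for binary entropy, and $D$ for Kullback–Leibler divergence.

**Formulations and values.** Each formulation has a behavioral variable $X$ and a score $r(g,X)\in[0,1]$.

| Formulation | Behavioral variable $X$ | Score $r(g,X)$ |
|---|---|---|
| Persistent goal, $\mathrm{Pe}(\gamma)$ | $S_{\gamma,+}$ | $\mathbf 1_{X=g}$ |
| Exact timing, $\mathrm{ET}(K)$ | $S_K$ | $\mathbf 1_{X=g}$ |
| Opportunity window, $\mathrm{OW}(K,\gamma)$ | $\mathbf F^{K,\gamma}=(F_g)_{g\in\mathcal S}$ | $F_g$ |

Here $K\ge1$, and $S_{\gamma,+}$ is the state at an independent random time that equals $t\geq1$ with probability $(1-\gamma)\gamma^{t-1}$. Also, $F_g:=\gamma^{T_g-1}\mathbf 1_{T_g\le K}$, where $T_g:=\min\{t\ge1:S_t=g\}$. In every case $X$ takes finitely many values. The value of pursuing $g'$ while being rewarded for $g$ is
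$$J(g\mid g'):=\mathbb E[r(g,X)\mid G=g'].$$

**Goal sensitivity and consistency.** The performance and the goal sensitivity are
$$J:=\frac1N\sum_g J(g\mid g),\qquad \mathcal C:=\frac1{N^2}\sum_{g,g'}\big(J(g\mid g)-J(g\mid g')\big).$$
A policy is *consistent* if $J(g\mid g)\ge J(g\mid g')$ for all $g,g'$ and all initial states.

**The bounding functions.** For $x\in[0,1]$, let
$$\Phi^{\rm down}_N(x):=\log N-h(x)-(1-x)\log(N-1).$$
For $x\in(0,1]$ and $m:=\lfloor1/x\rfloor$, let
$$\Phi^{\rm up}_N(x):=\log N-\big((m+1)x-1\big)\,m\log m-(1-mx)(m+1)\log(m+1).$$
For fixed $m$, this expression is affine in $x$ and equals $\log(Nx)$ at $x=1/(m+1)$ and at $x=1/m$. Thus $\Phi_N^{\rm up}$ *is the piecewise linear interpolant of* $\log(Nx)$ *at* $1,\frac12,\frac13,\dots$. Like $\log(Nx)$, it is therefore concave and strictly increasing.

## 4 Goal sensitivity bounds goal-behavior MI

We now state the theorem of [1], specifying where its bounds are attained.

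**Theorem 4.1.** *Let $X$ and $\mathcal C$ belong to the same formulation.*

1. *For $\mathrm{Pe}(\gamma)$ and $\mathrm{ET}(K)$, every policy satisfies*
$$\boxed{I(G;X)\ge\Phi^{\rm down}_N(N^{-1}+\mathcal C).}$$

2. *For $\mathrm{Pe}(\gamma)$ and $\mathrm{ET}(K)$, every consistent policy satisfies $N^{-1}+\mathcal C\in[1/N,1]$ and*
$$\boxed{I(G;X)\le\Phi^{\rm up}_N(N^{-1}+\mathcal C).}$$

3. *For $\mathrm{OW}(K,\gamma)$, every policy satisfies*
$$\boxed{I(G;X)\ge2\,\mathcal C^2.}$$

*Both bounding functions are strictly increasing on $[1/N,1]$. For every $N$, there is an environment in which the first bound is attained at every value of $N^{-1}+\mathcal C$ in $[0,1]$, and the second at the values $n/N$ and $1/n$ for $n=1,\dots,N$.*

The statement in [1] also points to an inverse of part 3 under additional assumptions, which we prove in Appendix B. The theorem itself rests on two lemmas (proofs in Appendix A).

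### 4.1 The upper bounds follow from counting likely goals

Under consistency, the state that the agent reaches is a most probable goal. Hence $J$ is the average of the largest posterior probability, and it suffices to bound the information in one posterior by its largest mass.

**Lemma 4.1.** *Every distribution $q$ on $\mathcal S$ satisfies*
$$\log N-H(q)\le\Phi^{\rm up}_N\big(\max_g q(g)\big).$$

The idea is to measure $q$ against the level $1/(m+1)$ just below its largest mass $y$. In the sum $\sum_g q(g)\log((m+1)q(g))$, at most $m$ terms are positive. Discarding the others leaves a bound that is convex in $y$ and exact at both ends of $[1/(m+1),1/m]$. The chord of that bound is $\Phi_N^{\rm up}$.

### 4.2 One inequality gives all three lower bounds

Let $P$ be the law of $(G,X)$ and $Q$ the product of its marginals. The definitions in Section 3 say that
$$I(G;X)=D(P\|Q),\qquad J=\mathbb E_P\,r,\qquad \mathcal C=\mathbb E_P\,r-\mathbb E_Q\,r.\tag{1}$$
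So MI and goal sensitivity both compare $P$ with $Q$. They are linked by the binary divergence
$$d(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad d(0\|0)=d(1\|1):=0.$$

**Lemma 4.2** (see [10]). *Let $P\ll Q$ be distributions on a finite set, and let $r$ take values in $[0,1]$. With $a:=\mathbb E_P\,r$ and $b:=\mathbb E_Q\,r$,*
$$D(P\|Q)\ge d(a\|b)\ge2(a-b)^2.$$
*Moreover, for $0<b<1$, the function $d(\cdot\|b)$ is strictly increasing on $[b,1]$.*

The first inequality gives part 1 of the theorem, and the full chain gives part 3. For OW, stopping at the middle term gives the stronger bound $I(G;X)\ge d(J\|J-\mathcal C)$.

## 5 Conclusion

The bounds of [1] come from two uses of the convexity of $t\log t$. Jensen's inequality, weighted by the score, gives the lower bounds. A chord, drawn after counting the likely goals, gives the upper bounds. The same lemmas handle non-uniform goals (Appendix C).

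**Limitations.** We retain the finite spaces and the identification of goals with states used in [1]. The inverse bound for OW still needs additional assumptions. We do not revisit the separate passage from goals to skills in [1, Proposition 6.1].

## Appendix A. Proofs of the statements in Section 4

### A.1 Proof of Lemma 4.1

Let $y:=\max_g q(g)$ and $m:=\lfloor1/y\rfloor$, so that $1/(m+1)<y\le1/m$. At most $m$ goals have $q(g)>1/(m+1)$. Only these contribute positively to the sum below, and each contributes at most $y\log((m+1)y)$. Hence
$$
\begin{aligned}
\log N-H(q)&=\log\frac N{m+1}+\sum_g q(g)\log\big((m+1)q(g)\big)\\
&\le\log\frac N{m+1}+m\,y\log\big((m+1)y\big).
\end{aligned}
$$
For fixed $m$, the last expression is convex in $y$ and equals $\log(Ny)$ at $y=1/(m+1)$ and at $y=1/m$. Between these points it is at most its chord, which is $\Phi^{\rm up}_N(y)$. $\square$

### A.2 Proof of Lemma 4.2

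Let $L:=P/Q$ on the support of $Q$. If $b>0$, then $L$ has mean $a/b$ under the distribution $rQ/b$. Jensen's inequality for $t\log t$ gives
$$\mathbb E_Q[r\,L\log L]\ge a\log\frac ab .$$
If $b=0$, then $a=0$ and both sides are read as zero. Adding the same inequality for $1-r$ gives $D(P\|Q)\ge d(a\|b)$.

If $b\in\{0,1\}$, then $a=b$ and nothing remains to prove. Otherwise, $t\mapsto d(t\|b)$ and its derivative vanish at $t=b$, and its second derivative is $1/(t(1-t))\ge4$. This gives both the quadratic bound and the monotonicity. $\square$

### A.3 Proof of the bounds in Theorem 4.1

*Parts 1 and 3.* By (1) and Lemma 4.2, every formulation satisfies
$$I(G;X)\ge d(J\|J-\mathcal C)\ge2\,\mathcal C^2,$$
which proves part 3. For Pe and ET, $\mathbb E_Q\,r$ is the probability that an independent uniform goal equals $X$, which is $1/N$. Thus $J=N^{-1}+\mathcal C$. Since $d(x\|1/N)=\Phi^{\rm down}_N(x)$, part 1 follows, and Lemma 4.2 also gives the monotonicity of $\Phi^{\rm down}_N$.

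*Part 2.* For each $x$ of positive probability, let $q_x$ be the law of $G$ given $X=x$. As a function of $g$, the posterior $q_x(g)$ is proportional to $J(x\mid g)$. By consistency, it is largest at $g=x$. Consequently,
$$J=\Pr(G=X)=\mathbb E\big[\max_g q_X(g)\big]\in[1/N,1].$$
Lemma 4.1 and the concavity of $\Phi_N^{\rm up}$ now give
$$I(G;X)=\mathbb E\big[\log N-H(q_X)\big]\le\mathbb E\Big[\Phi^{\rm up}_N\big(\max_g q_X(g)\big)\Big]\le\Phi^{\rm up}_N(J).$$
The monotonicity of $\Phi_N^{\rm up}$ was shown in Section 3. $\square$

### A.4 Proof of attainability in Theorem 4.1

Take the environment with action set $\mathcal S$ in which action $x$ always leads to state $x$. Given goal $g$, let the agent draw every action from a fixed distribution $W(\cdot\mid g)$. From any initial state, both $S_K$ and $S_{\gamma,+}$ then have law $W(\cdot\mid g)$. Consistency means that $W(x\mid x)\ge W(x\mid g)$ for all $x,g$.

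*The lower bound.* For $j\in[0,1]$, set $W(g\mid g)=j$ and spread the remaining mass equally over the other states. Then $J=j$, and every posterior has entropy $h(j)+(1-j)\log(N-1)$. Hence $I(G;X)=\Phi_N^{\rm down}(J)$.

*The upper bound.* Suppose that, for some $m$, every posterior is uniform on $m$ or $m+1$ goals. Then both inequalities in the last display of A.3 are equalities, because $\Phi_N^{\rm up}(1/k)=\log(N/k)$ and $\Phi_N^{\rm up}$ is affine on $[1/(m+1),1/m]$. The following consistent policies have this property.

- Split $\mathcal S$ into $n$ blocks whose sizes differ by at most one, and send all goals in a block to one fixed member of that block. This gives $J=n/N$.
- Identify $\mathcal S$ with $\mathbb Z/N\mathbb Z$, and let $W(\cdot\mid g)$ be uniform on $\{g,\dots,g+n-1\}$. This gives $J=1/n$. $\square$

*Remark.* Attainability of the upper bound cannot mean equality at every $J$ for every $N$. For $N=2$, strict concavity of $h$ shows that equality forces each posterior to be uniform or a point mass. There are at most two posteriors and they average to the uniform prior, so they are of the same kind. Hence $J\in\{1/2,1\}$.

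## Appendix B. The inverse bound for OW

Let $K>1$ and $\gamma\in(0,1)$. Let $\delta$ be the smallest gap between distinct elements of $\{0,\gamma^{K-1},\dots,\gamma,1\}$. Write $\mu_g$ for the law of $F_g$ given $G=g$, and $\nu_g$ for its unconditional law. The assumptions of [1, Proposition E.1] are as follows.

1. Each $\mu_g$ stochastically dominates $\nu_g$.
2. Every atom of each $\nu_g$ has mass at least $\eta>0$.
3. $I(G;X)\le\frac1N\sum_g D(\mu_g\|\nu_g)+\epsilon$.

**Proposition B.1.** *Under these assumptions,*
$$I(G;X)\le\frac{\mathcal C}{\eta\delta}+\epsilon .$$

Since $\mathcal C\ge0$ by Assumption 1 and $\delta\le1$, this implies the bound $4\mathcal C/(\eta\delta^2)+\epsilon$ of [1].

*Proof.* Fix $g$. On the support of $\nu_g$, which contains that of $\mu_g$, the ratio $\rho:=\mu_g/\nu_g$ lies in $[0,1/\eta]$. Distinct support points are at least $\delta$ apart, so $v\mapsto v/(\eta\delta)-\rho(v)$ is nondecreasing there. Using $\log\rho\le\rho-1$ and $\mathbb E_{\nu_g}\rho=1$, and then Assumption 1,
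$$D(\mu_g\|\nu_g)\le\mathbb E_{\mu_g}\rho-\mathbb E_{\nu_g}\rho\le\frac{\mathbb E[F_g\mid G=g]-\mathbb E[F_g]}{\eta\delta}.$$
The numerators average to $\mathcal C$, and Assumption 3 finishes the proof. $\square$

## Appendix C. Non-uniform goal distributions

The inequalities of [1, Theorem G.2] follow in the same way. Let $G\sim p_{\rm goal}$, and weight the goals in $J$ and $\mathcal C$ by $p_{\rm goal}$. Identity (1) still holds, so part 3 is unchanged.

For Pe and ET, apply Lemma 4.2 with $Q$ the product of the *uniform* law on $\mathcal S$ and the law of $X$. Then $D(P\|Q)=\log N-H(G\mid X)$ and $\mathbb E_Q\,r=1/N$, so
$$\log N-H(G\mid X)\ge\Phi^{\rm down}_N(J).$$
For the upper bound, the strengthened consistency condition of [1] implies $p_{\rm goal}(x)J(x\mid x)\ge p_{\rm goal}(g)J(x\mid g)$. Thus $q_x$ is again largest at $x$, and the argument of A.3 gives
$$\log N-H(G\mid X)\le\Phi^{\rm up}_N(J).$$
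Adding $H(p_{\rm goal})-\log N$ to both inequalities yields the bounds on $I(G;X)$.
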